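# Characterizing Additive Hazards Models by Double Robustness under Unknown Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the additive hazards model, a treatment effect can be estimated at root-$n$ rate from an outcome fit and a propensity fit whose errors $a$ and $b$ satisfy $ab=O(n^{-1/2})$. No model for covariate-dependent censoring is needed. We ask which other survival models share this property, and answer the question for all non-degenerate analytic models with a scalar treatment effect. Each model has an explicit order $r$, which can only be $1$, $2$, $3$ or $\infty$. When the propensity score is learned at a slower than parametric rate, root-$n$ estimation from black-box fits is possible if and only if $a^r+ab=O(n^{-1/2})$, with $a$ measured in cubic mean. For polynomial error rates that violate this condition, every estimator loses a power of $n$. Apart from two-class mixtures, additive hazards models are the only models of infinite order. With an unrestricted control hazard, the Cox model has order two, while the proportional odds, accelerated failure time, risk ratio and restricted mean models have order one.

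## 1 Introduction

An observational survival study involves three unknown functions of the confounders: the outcome hazard, the propensity score and the censoring distribution. With many confounders, each is typically learned at a slower than parametric rate. Hou, Bradic and Xu (2023) showed that the third can be left out under the additive hazards model, provided censoring does not depend on treatment given the confounders. Their estimator is also rate doubly robust in the sense of Smucler et al. (2019): either remaining fit may converge slowly, as long as the product of the two errors is small.

Their construction rests on one identity. Multiplying the at-risk indicator by $e^{D\theta t}$ removes the dependence of its conditional mean on the treatment $D$. Other models might have identities of their own, or might admit estimators that need no such identity. We therefore ask: *for which survival models can any estimator be rate doubly robust without a censoring model?*

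We find four kinds of model, distinguished by the accuracy they demand of the outcome fit. The requirement is $n^{-1/2}$, $n^{-1/4}$, $n^{-1/6}$, or nothing beyond the product condition. The conclusion is simplest when the control hazard is unrestricted. A slower than parametric outcome fit is then usable exactly when the treated hazard at each time is a function of the control hazard at that time. A fit slower than $n^{-1/4}$ is usable exactly when that function is a translation. Thus the property found by Hou, Bradic and Xu characterizes additive hazards.

### 1.1 Related work

Doubly robust scores for the hazard difference were derived by Dukes et al. (2019) and Hou, Bradic and Xu (2023). Rava and Xu (2023) extended them to competing risks and general machine learning fits. For the Cox model with an unrestricted control hazard, the relevant efficiency theory goes back to Sasieni (1992). Our score extends these constructions, and we claim no novelty for it in those two models.

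Negative findings for survival models have mostly concerned particular estimators. Gabriel et al. (2024) show that propensity weighting combined with Cox regression is not doubly robust. Zhao et al. (2026) give doubly robust estimators for survival ratios and for cumulative incidence ratios, and observe that only the second construction needs a censoring model. Our results show that, in the setting below, no estimator removes this asymmetry. For uncensored outcomes, Robins and Rotnitzky (2001) studied which link functions admit doubly robust estimators, and Rotnitzky et al. (2021) characterized parameters with a mixed bias property. We know of no corresponding classification for censored outcomes.

We use the structure-agnostic framework of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024, 2025), who prove optimality of first-order debiasing for classes of functionals. Here the model itself is arbitrary and restricts the two survival curves at every time. A lower bound must therefore exclude every way of exploiting these restrictions. Our proof uses the random relabelling of Robins and Ritov (1997), the convex separation method of Le Cam (1973) and Donoho and Liu (1991), and a stable form of the martingale representation in Ritov and Wellner (1988). The order of a model is related to the higher-order orthogonality of Mackey et al. (2018).

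### 1.2 Notation

Time is scaled so that follow-up ends at $1$. Let $T$ be the event time, $C\le 1$ the censoring time, $D\in\{0,1\}$ the treatment and $Z\in\mathbb R^p$ the confounders. We observe $n$ independent copies of $(X,\delta,D,Z)$, where $X=\min(T,C)$ and $\delta=I(T\le C)$. Put $N(t)=\delta I(X\le t)$ and $Y(t)=I(X\ge t)$. Write $\pi(z)=P(D=1\mid Z=z)$ and $G(t\mid z)=P(C\ge t\mid Z=z)$.

As in Hou, Bradic and Xu (2023), we assume throughout that
$$C\perp\!\!\!\perp (T,D)\mid Z. \tag{1}$$
The symbol $\partial_u$ denotes a derivative of the nuisance parameter in direction $u$. The letter $K$ denotes a positive constant that may change from line to line. It does not depend on $n$, $p$ or the errors of the fits.

### 1.3 Organization

Section 2 defines the models, their order and an estimator. Section 3 gives the converse and the characterization of additive hazards. Section 4 computes the order of familiar models. Section 5 considers additional information about censoring or treatment, and Section 6 concludes. Proofs are in the Supplementary Materials.

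## 2 General models and guarantees

### 2.1 Treatment effect models

A *model* is a pair of hazard functions $\lambda_0(t;\eta)$ and $\lambda_1(t;\theta,\eta)$, for the control and treated arms. The effect $\theta$ lies in a bounded open interval $\Theta$. The nuisance parameter $\eta$ lies in a bounded, convex, open subset $\mathcal U$ of a separable Banach space $\mathbb B$.

Given $D=d$ and $Z=z$, the hazard of $T$ is $\lambda_d$ evaluated at $\eta=\eta(z)$, where $\eta(\cdot)$ is an unknown measurable function. We write $S_d(t)=\exp(-\int_0^t\lambda_d)$ and $f_d=\lambda_dS_d$. For example, $\mathbb B=C[0,1]$, $\lambda_0=\eta$ and $\lambda_1=\eta+\theta$ give the partially linear additive hazards model.

**Assumption 1.**

(i) *Smoothness.* Both hazards are bounded and bounded away from zero. As maps from $\Theta\times\mathcal U$ to $C[0,1]$, they have bounded, continuous Fréchet derivatives up to order three.

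(ii) *Analyticity.* There is a dense subspace $\mathbb B_0\subset\mathbb B$ such that both hazards are real analytic in $(\theta,\eta,t)$, including at $t=0,1$, when $\eta$ is restricted to any finite-dimensional subspace of $\mathbb B_0$.

(iii) *Non-degeneracy.* For some $e\in\mathbb B_0$,
$$\inf_{\theta,\eta}\int_0^1(\partial_\theta\lambda_1\cdot\partial_e\lambda_0\cdot\partial_e\lambda_1)^2\,dt>0 .$$

Part (ii) does not require the true hazard to be analytic. In the example above, $\mathbb B_0$ is the space of polynomials. The condition excludes models pieced together from different rules, such as one that is additive early in follow-up and unrestricted afterwards. Part (iii) says that $\theta$ affects the treated arm and that the nuisance parameter affects both arms.

### 2.2 A score and the order of a model

Fix $\theta$ and working values $\eta^*$ and $\pi^*$. A star marks evaluation at $(\theta,\eta^*)$. With $w=\partial_\theta\lambda_1\cdot\partial_e\lambda_0$, define
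$$\phi(\theta;\eta^*,\pi^*)=(D-\pi^*)\int_0^1 w^*\,\frac{\partial_e\lambda^*_{1-D}}{S_D^*}\,\{dN-Y\lambda_D^*\,dt\}. \tag{2}$$
In the additive model this is the score of Hou, Bradic and Xu, with an extra weight $1/S_0^*$ that does not depend on treatment.

Suppose the true nuisance values at $Z$ are $\eta$ and $\pi$. Set
$$V_d=\frac{S_d}{S_d^*}(\lambda_d-\lambda_d^*),\qquad B=\partial_e\lambda_0^*\,V_1-\partial_e\lambda_1^*\,V_0 .$$
By (1), $E\{Y(t)\mid D=d,Z\}=S_d(t)G(t\mid Z)$. Hence
$$
\begin{aligned}
E(\phi\mid Z)={}&\pi^*(1-\pi^*)\int_0^1w^*GB\,dt\\
&+(\pi-\pi^*)\int_0^1w^*G\,\{(1-\pi^*)\partial_e\lambda_0^*V_1+\pi^*\partial_e\lambda_1^*V_0\}\,dt .
\end{aligned}\tag{3}
$$
The second term is bounded by a product of two errors. The first involves only the outcome error, and its size depends on the following properties.

Call $(\theta,\eta,t)$ *regular* if $\partial_e\lambda_0\cdot\partial_e\lambda_1\ne0$ there. Each property is required near every regular point, with $\theta$ and $t$ fixed and $\eta$ varying.

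- **(H1)** $\lambda_1(t)=\psi\{\lambda_0(t)\}$ for some function $\psi$, which may depend on $\theta$ and $t$.
- **(H2)** (H1) holds, and $\psi'\{\lambda_0(t)\}\,\{S_1(t)/S_0(t)\}^2$ does not depend on $\eta$.
- **(H3)** (H2) holds, and $\psi$ is a ratio of two affine functions.

**Definition 1.** The *order* $r$ of the model is the smallest $j$ for which (H$j$) fails. If all three hold, $r=\infty$.

**Lemma 1.** *Let Assumption 1 hold.*

(a) *If $r<\infty$, then $\sup_t|B|\le K\|\eta-\eta^*\|^r$. Moreover, there are $\theta^*$, $\eta^*\in\mathcal U\cap\mathbb B_0$ and $u\in\mathbb B_0$ such that $\partial_u^rB$, evaluated at $\eta=\eta^*$, is not the zero function of $t$.*

(b) *If $r=\infty$, then $B$ vanishes identically.*

In particular, if the first three derivatives of the bias vanish at every working value, then the bias itself vanishes. This is why there are no models of order four or five.

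### 2.3 Inference for the treatment effect

Let $\tilde\theta\in\Theta$, $\hat\eta(\cdot)\in\mathcal U$ and $\hat\pi(\cdot)$ be fits from an independent sample, which we treat as fixed. Fix $q\in[2,\infty)$ and $p_0\in(0,1/4]$.

**Assumption 2.** The functions $\pi$ and $\hat\pi$ take values in $[p_0,1-p_0]$, and $G(1\mid Z)\ge p_0$. In addition,
$$|\theta-\tilde\theta|\le a,\qquad E\|\eta(Z)-\hat\eta(Z)\|^q\le a^q,\qquad E\{\pi(Z)-\hat\pi(Z)\}^2\le b^2 .$$

Let $\mathcal P(a,b)$ be the set of laws that follow the model and satisfy (1) and Assumption 2. Put $\bar r=\min(r,q)$ if $r<\infty$, and read $a^{\bar r}$ as $0$ if $r=\infty$. The choice of $q$ matters only for models of order three.

Let $U_n(\vartheta)$ be the sample mean of $\phi\{\vartheta;\hat\eta(Z),\hat\pi(Z)\}$. For a small constant $a_0$, let $\hat\theta$ minimize $|U_n|$ over the closure of $\{\vartheta\in\Theta:|\vartheta-\tilde\theta|\le a_0\}$. This estimator uses no knowledge of $G$, $a$, $b$ or $r$.

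**Theorem 1.** *Under Assumption 1, if $a_0$ is small enough and $a\le a_0$, then*
$$\sup_{P\in\mathcal P(a,b)}E_P|\hat\theta-\theta|\le K\,(n^{-1/2}+ab+a^{\bar r}).$$
*Suppose further that $a\to0$, that $\sqrt n(ab+a^{\bar r})\to0$, and that $\theta$ stays in a compact subset of $\Theta$. Then $\sqrt n(\hat\theta-\theta)/\hat\sigma\rightsquigarrow N(0,1)$, where*
$$\hat\sigma^2=\frac{n^{-1}\sum_i\phi_i\{\hat\theta;\hat\eta(Z_i),\hat\pi(Z_i)\}^2}{U_n'(\hat\theta)^2}.$$

## 3 Limits of double robustness

### 3.1 The root-$n$ region

Theorem 1 concerns one score. The next result applies to all estimators, including those that know $a$ and $b$. Define
$$\epsilon=\min\{b,\ \max(a^{\bar r},ab)\},\qquad L=\min(\sqrt n\,\epsilon,\ 1/a).$$

**Theorem 2.** *Under Assumption 1, there are constants $\kappa>0$ and $L_0$, and fits $(\tilde\theta,\hat\eta,\hat\pi)$, with the following property. If $b\le1/4$ and $L\ge L_0$, every estimator $\check\theta$ satisfies*
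$$\sup_{P\in\mathcal P(a,b)}P\left(|\check\theta-\theta|\ge\frac{L^\kappa}{2\sqrt n}\right)\ge\frac14 .$$

Let $R_n(a,b)$ be the minimax absolute-error risk over $\mathcal P(a,b)$, maximized over the fits.

**Corollary 1.** *Let Assumption 1 hold, with $a_n\to0$, $b_n\le1/4$ and $\sqrt n\,b_n\to\infty$. Then*
$$R_n(a_n,b_n)=O(n^{-1/2})\quad\Longleftrightarrow\quad a_n^{\bar r}+a_nb_n=O(n^{-1/2}).$$
*If $a_n$ and $b_n$ are negative powers of $n$ and the condition fails, then $\sqrt n\,R_n(a_n,b_n)$ grows at least as a positive power of $n$.*

Sufficiency is Theorem 1. If the condition fails, then $L\to\infty$ along a subsequence and Theorem 2 applies. For polynomial error rates, $L$ is then a positive power of $n$.

### 3.2 Characterization of additive hazards

We call a model *additive* if $\lambda_1(t)-\lambda_0(t)$ does not depend on $\eta$. The difference may depend on both $\theta$ and $t$.

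We call it *two-class* if there are $\eta',\eta''$ and a real function $\omega$ such that
$$S_d(t;\theta,\eta)=\{1-\omega(\eta)\}\,S_d(t;\theta,\eta')+\omega(\eta)\,S_d(t;\theta,\eta''),\qquad d=0,1 . \tag{4}$$
This describes two latent classes whose curves are known up to $\theta$, with the confounders affecting only the class proportions.

**Theorem 3.** *Under Assumption 1, the following are equivalent.*

(a) *The model has infinite order.*

(b) *The model is additive or two-class.*

(c) *A doubly robust score exists. That is, for every $(\theta^*,\eta^*)$ there is a bounded function of $(X,\delta,D)$, not almost everywhere zero, whose mean at $\theta^*$ vanishes for every censoring distribution whenever $\eta=\eta^*$ or $\pi=1/2$.*

(d) *$R_n(a_n,b_n)=O(n^{-1/2})$ whenever $a_n\to0$ and $a_nb_n=O(n^{-1/2})$.*

(e) *$R_n(a_n,b_n)=O(n^{-1/2})$ for at least one pair of sequences $a_n,b_n\to0$ with $n^{1/6}a_n\to\infty$ and $\sqrt n\,b_n\to\infty$.*

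The two-class models and the models of order three both disappear once the control hazard has two free parameters.

**Theorem 4.** *Let Assumption 1 hold, and suppose the derivative of $\eta\mapsto\lambda_0(\cdot\,;\eta)$ has rank at least two everywhere. Then $r=\infty$ if the model is additive, $r=2$ if it satisfies (H1) and is not additive, and $r=1$ otherwise.*

## 4 Illustrative examples

### 4.1 Unrestricted control hazards

Take $\lambda_0=\eta\in C[0,1]$ and $e\equiv1$, and let $\mathbb B_0$ be the polynomials. For accelerated failure times use $C^4[0,1]$ instead. Write $F_0=1-S_0$. The last column below applies when both errors tend to zero more slowly than $n^{-1/2}$.

| Model | Treated hazard $\lambda_1(t)$ | Order | Root-$n$ estimation |
|---|---|---|---|
| Additive hazards | $\lambda_0+\theta$ | $\infty$ | iff $ab=O(n^{-1/2})$ |
| Cox | $\theta\lambda_0$ | $2$ | iff $a^2+ab=O(n^{-1/2})$ |
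| Proportional odds | $\theta\lambda_0/(S_0+\theta F_0)$ | $1$ | impossible |
| Risk ratio, $0<\theta<1$ | $\theta\lambda_0S_0/(1-\theta F_0)$ | $1$ | impossible |
| Accelerated failure time, $0<\theta<1$ | $\theta\lambda_0(\theta t)$ | $1$ | impossible |

Assumption 1 holds on a small neighborhood of any point with positive hazards, since the product in part (iii) is nonzero at $t=0$. In the last three rows, for $\theta\neq1$, one can change $\lambda_1(t)$ while keeping $\lambda_0(t)$ fixed. So (H1) fails. The first two rows follow from Theorem 4.

Models that constrain only one contrast are also covered. Let $\eta=(\eta_1,\eta_2)$, $\lambda_0=\eta_1$ and $\lambda_1=\eta_1+\eta_2+\ell$, where the number $\ell=\ell(\theta,\eta)$ solves $\int_0^1(S_1-S_0)\,dt=\theta$. Near $\theta=0$ and $\eta_2=0$, the implicit function theorem verifies Assumption 1 with $e=(1,0)$. Varying $\eta_2$ violates (H1), so a constant difference in restricted mean survival has order one. The same argument applies to a survival ratio specified only at the end of follow-up.

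### 4.2 A model of order three

Let $\mathcal L_\theta$ solve
$$(x\mathcal L_\theta')'=\theta\,e^{2(\mathcal L_\theta-x)},\qquad\mathcal L_\theta(0)=0 .$$
A solution is given by the fixed point of
$$\mathcal L\mapsto\theta x\int_0^1\log(1/s)\,e^{2\{\mathcal L(sx)-sx\}}\,ds .$$
This map is a contraction on holomorphic functions bounded by $1/2$ on $\{|x|<1/50,\ |\theta|<2\}$. The solution is therefore analytic in $(x,\theta)$.

For $\theta\in(1/2,3/2)$ and $\eta\in(1/200,1/100)$, set $\lambda_0=\eta$ and $\lambda_1=\eta\mathcal L_\theta'(\eta t)$. These hazards are positive and $\lambda_1(0)=\theta\eta$, so Assumption 1 holds. The differential equation says that $\partial_\eta\lambda_1=\theta(S_0/S_1)^2$, which gives (H2).

The model is not additive. It is not two-class either, because distinct exponential curves are linearly independent. By Theorem 3 its order is three. For $q\ge3$, its root-$n$ region is $a^3+ab=O(n^{-1/2})$.

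## 5 Beyond two fitted models

### 5.1 A fitted censoring distribution

The lower bound also shows how accurate a censoring model must be to help. Let $\nu$ be Lebesgue measure on $[0,1)$ plus a unit mass at $1$.

**Corollary 2.** *Suppose the conditional $\nu$-density of $C$ is also known to lie uniformly within $c\le1/4$ of a fitted density. For a suitable fitted density, Theorem 2 holds with $L=\min(c\sqrt n\,\epsilon,\ 1/a)$. Hence, if $a_n\to0$ and $b_n\le1/4$, root-$n$ estimation requires*
$$c_n\min(b_n,a_n^{\bar r})=O(n^{-1/2}).$$

For a model of order one with $b_n\ge a_n$, this is the product condition between outcome and censoring errors that is familiar from augmented inverse probability weighting.

### 5.2 A known propensity score

The condition $\sqrt n\,b_n\to\infty$ cannot be dropped from Corollary 1. In the risk ratio model $f_1=\theta f_0$, so
$$E\left\{\frac{D\delta}{\pi(Z)}\right\}=\theta\,E\left\{\frac{(1-D)\delta}{1-\pi(Z)}\right\}$$
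for every $G$. A randomized trial therefore allows root-$n$ estimation with no fitted model at all. Corollary 1 shows that this rate is lost once both the propensity error and the outcome error are of larger order than $n^{-1/2}$.

## 6 Concluding Remarks

When the control hazard is unrestricted, specifying the treatment effect on the hazard scale is what makes a censoring model unnecessary. Additivity on that scale is what removes the $n^{-1/4}$ requirement. Both statements concern all estimators, so they can inform the choice of an effect measure.

The lower bounds use only the accuracy of the fits. They do not exclude methods that exploit further structure in $z$, such as sparsity or smoothness. We have determined the root-$n$ region, but not the exact minimax rate outside it, and the exponent $\kappa$ is not optimized. A classification for known propensity scores also remains open.

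## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Annals of Statistics* 19.

Dukes, O., Martinussen, T., Tchetgen Tchetgen, E. J. and Vansteelandt, S. (2019). On doubly robust estimation of the hazard difference. *Biometrics* 75.

Gabriel, E. E. et al. (2024). Propensity weighting plus adjustment in proportional hazards model is not doubly robust. *Biometrics* 80. arXiv:2310.16207.

Hou, J., Bradic, J. and Xu, R. (2023). Treatment effect estimation under additive hazards models with high-dimensional confounding. *Journal of the American Statistical Association* 118. arXiv:1907.00287.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

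Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general functional estimation. Preprint.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *International Conference on Machine Learning*.

Rava, D. and Xu, R. (2023). Doubly robust estimation of the hazard difference for competing risks data. *Statistics in Medicine* 42. arXiv:2112.09535.

Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. *Contemporary Mathematics* 80.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Robins, J. M. and Rotnitzky, A. (2001). Comment on "Inference for semiparametric models: some questions and an answer". *Statistica Sinica* 11.

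Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108.

Sasieni, P. (1992). Information bounds for the conditional hazard ratio in a nested family of regression models. *Journal of the Royal Statistical Society B* 54.

Smucler, E., Rotnitzky, A. and Robins, J. M. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.

Zhao, R., Yan, J., Shi, X., Martinussen, T., Tchetgen Tchetgen, E. and Wang, L. (2026). Towards the revival of survival ratio. arXiv:2610.34619.

---

# Supplementary Materials

Appendix A proves the main results in their order of appearance. Appendix B contains two auxiliary lemmas for the lower bound.

## A Proofs of the main results

We write $\rho=S_0/S_1$. By Assumption 1(ii) and (iii), for each $\theta$ and each $\eta\in\mathcal U\cap\mathbb B_0$, all but finitely many times are regular. These regular points are therefore dense.

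### A1 Proof of Lemma 1

For $j=1,2,3$, let (Z$j$) be the statement that $\partial_u^iB=0$ at $\eta=\eta^*$, for all $i\le j$ and all $(\theta,\eta^*,u,t)$. By continuity, it suffices to check this at regular points. We show that (Z$j$) is equivalent to (H$j$).

At a regular point, multiply $B$ by the nonvanishing factor $S_1^*/(S_1\partial_e\lambda_0^*)$. This leaves its order of vanishing unchanged and gives
$$\tilde B=\lambda_1-\lambda_1^*-\frac{\partial_e\lambda_1^*}{\partial_e\lambda_0^*}\,\frac{\rho}{\rho^*}\,(\lambda_0-\lambda_0^*).$$

**Step 1: first order.** Statement (Z1) says that the differentials of $\lambda_1(t)$ and $\lambda_0(t)$ in $\eta$ are proportional. The second differential is nonzero. By the implicit function theorem, (Z1) is equivalent to (H1), with $\psi\in C^3$ and $\psi'=\partial_e\lambda_1/\partial_e\lambda_0\ne0$.

**Step 2: second order.** Assume (H1) and write $x=\lambda_0(t)$. Then
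$$\tilde B=(x-x^*)\left\{\frac{\psi(x)-\psi(x^*)}{x-x^*}-\psi'(x^*)\frac\rho{\rho^*}\right\}. \tag{A.1}$$
Along $\eta=\eta^*+su$, the coefficient of $s^2$ is
$$\partial_ux\cdot\left(\tfrac12\psi''\,\partial_ux-\psi'\,\partial_u\log\rho\right).$$
This is a product of two linear forms in $u$, and the first is nonzero. It therefore vanishes for all $u$ exactly when
$$\partial_u\log\rho=\frac{\psi''}{2\psi'}\,\partial_u\lambda_0\quad\text{for all }u. \tag{A.2}$$
Holding at all regular points, this says that $\psi'/\rho^2$ is locally constant in $\eta$, which is (H2).

**Step 3: third order.** Under (H2), $\rho/\rho^*=\{\psi'(x)/\psi'(x^*)\}^{1/2}$. Expanding (A.1) gives
$$\tilde B=-\frac{\psi'}{12}\left\{\frac{\psi'''}{\psi'}-\frac32\Big(\frac{\psi''}{\psi'}\Big)^2\right\}(x-x^*)^3+o(|x-x^*|^3),$$
with the derivatives taken at $x^*$. The expression in braces is the Schwarzian derivative of $\psi$. It is classical that it vanishes on an interval exactly when $\psi$ is a ratio of affine functions there. Hence (Z3) is equivalent to (H3).

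**Step 4: conclusion.** If $r<\infty$, all derivatives of $B$ of order below $r$ vanish at $\eta^*$, and Taylor's theorem gives the bound in (a). Some derivative of order $r$ does not vanish. By continuity and density, this happens with $\eta^*,u\in\mathbb B_0$.

If $r=\infty$, we use the identity
$$\frac{\psi(x)-\psi(x^*)}{x-x^*}=\psi'(x^*)\left\{\frac{\psi'(x)}{\psi'(x^*)}\right\}^{1/2},$$
valid near $x^*$ for any ratio of affine functions with $\psi'\neq0$. By (A.1), $B=0$ for $\eta$ near $\eta^*$ at every regular point. When $\eta,\eta^*\in\mathcal U\cap\mathbb B_0$, analyticity along the segment joining them extends this identity to $\eta$. Density and continuity give (b). ∎

### A2 Proof of Theorem 1

Abbreviate $\phi(\vartheta)=\phi\{\vartheta;\hat\eta(Z),\hat\pi(Z)\}$. By Assumption 1(i), $\phi$, $\phi'$ and $\phi''$ are uniformly bounded. Stars now refer to $(\theta,\hat\eta(Z))$.

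**Step 1: bias.** We have $|V_d|\le K\|\eta-\hat\eta\|$. Since $\mathcal U$ is bounded, Lemma 1 gives $E\sup_t|B|\le Ka^{\bar r}$. Equation (3) and the Cauchy–Schwarz inequality yield $|E\phi(\theta)|\le K(ab+a^{\bar r})$. Therefore
$$E|U_n(\theta)|\le K(n^{-1/2}+ab+a^{\bar r}).$$

**Step 2: slope.** Differentiate (2). The term that differentiates the weight has mean $O(a)$, so
$$E\phi'(\theta)=-E\left\{\pi(1-\hat\pi)\int_0^1(w^*)^2\,G\,\frac{S_1}{S_1^*}\,dt\right\}+O(a).$$
By Assumption 1(iii) and positivity, this is at most $-3\iota$ for a constant $\iota>0$, once $a_0$ is small.

By Chebyshev's inequality, $U_n'(\theta)\le-2\iota$ with probability at least $1-K/n$. On that event, $U_n'\le-\iota$ throughout the search interval, again for small $a_0$. The interval contains $\theta$, so $|U_n(\hat\theta)|\le|U_n(\theta)|$. Hence $|\hat\theta-\theta|\le2|U_n(\theta)|/\iota$. Off the event the error is bounded. This proves the risk bound.

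**Step 3: normality.** Under the additional conditions, $U_n(\theta)=O_p(n^{-1/2})$. So $\hat\theta$ is a root of $U_n$ with probability tending to one, and
$$\sqrt n(\hat\theta-\theta)=-\sqrt n\,U_n(\theta)/E\phi'(\theta)+o_p(1).$$
In $L_2$, $\phi(\theta)$ is within $O(a)$ of the martingale integral obtained by using the true compensator in (2). The control arm contributes at least $K^{-1}E\int(w^*\partial_e\lambda_1^*)^2dt$ to the variance of that integral. This is bounded away from zero by Assumption 1(iii).

The Lindeberg theorem now applies. Boundedness of $\phi,\phi',\phi''$ gives consistency of $\hat\sigma^2$. ∎

### A3 Proof of Theorem 2

If $r<\infty$, take $(\theta^*,\eta^*,u)$ from Lemma 1(a). Otherwise take any $\theta^*$ and any $\eta^*\in\mathcal U\cap\mathbb B_0$. Use the constant fits $(\theta^*,\eta^*,1/2)$. Stars now refer to $(\theta^*,\eta^*)$.

We distinguish two cases and define a function $W(t)$ in each.

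- Case I: $ab\ge a^{\bar r}$. Put $W=\partial_e\lambda_0^*\cdot\partial_e\lambda_1^*$.
- Case II: $ab<a^{\bar r}$, which forces $r<\infty$. Put $W=\partial_u^rB$, evaluated at $\eta^*$.

In either case $W$ is analytic on $[0,1]$ and not identically zero, so it has finitely many zeros, each of finite order. Fix $\gamma\in(0,1]$ such that $|W|^{-\gamma}\in L_2[0,1]$ for each applicable choice of $W$. Put
$$\kappa=\gamma/13,\qquad\Delta=L^\kappa n^{-1/2},\qquad\zeta=L^{-1/4}.$$
For $L\ge1$,
$$a\le\zeta,\qquad\Delta\le\zeta^2\epsilon,\qquad\epsilon\le\min(a,b). \tag{A.3}$$
Take $L_0$ large enough that the balls of radius $\zeta$ about $\theta^*$ and $\eta^*$ lie in $\Theta$ and $\mathcal U$.

Suppose that some estimator satisfies $P(|\check\theta-\theta|\ge\Delta/2)\le1/4$ throughout $\mathcal P(a,b)$. We derive a contradiction in four steps.

**Step 1: a separating function.** Let $\mathcal G$ be the set of probability densities $g$ with respect to $\nu$ that take values in $[1/4,3/4]$. It contains $g^*\equiv1/2$. The survival function of $g$ is $G(t)=\int_{[t,1]}g\,d\nu$.

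At fixed values $(\theta,\eta,\pi,g)$, the triple $(X,\delta,D)$ has density
$$k_{\theta,\eta,\pi,g}(x,\delta,d)=\pi^d(1-\pi)^{1-d}\,\{f_d(x)G(x)\}^\delta\,\{S_d(x)g(x)\}^{1-\delta}.$$
The dominating measure $\mu$ is, in each arm, Lebesgue measure for $\delta=1$ and $\nu$ for $\delta=0$. Inner products and norms of functions of $(X,\delta,D)$ refer to $\mu$.

Let $\mathcal C(\theta)$ consist of the finite mixtures $\sum_j\omega_jk_{\theta,\eta_j,\pi_j,g_j}$ with
$$\sum_j\omega_j\|\eta_j-\eta^*\|^q\le a^q,\qquad|\pi_j-1/2|\le b,\qquad g_j\in\mathcal G .$$
This set is convex, and its elements are uniformly bounded above and away from zero.

Take $k\in\mathcal C(\theta^*)$ and $k'\in\mathcal C(\theta^*+\Delta)$. Since $\Delta\le a$, Lemma B1 shows that the estimator distinguishes their $n$-fold products with both error probabilities at most $1/4$. The total variation distance between the products is thus at least $1/2$. By Pinsker's inequality and the lower bound on the densities, it is at most $K\sqrt n\|k-k'\|_2$. Hence $\|k-k'\|_2\ge1/(K\sqrt n)$.

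Let $\varphi$ be the element of least norm in the closure of $\mathcal C(\theta^*+\Delta)-\mathcal C(\theta^*)$, rescaled to have norm one. The projection inequality gives
$$\langle\varphi,k'-k\rangle\ge\frac1{K\sqrt n}\quad\text{for all such }k,k'. \tag{A.4}$$

Changing $\theta^*$ to $\theta^*+\Delta$ in a mixture moves it by at most $K\Delta$ in $L_2$. So (A.4) implies $\langle\varphi,\bar k-k\rangle\ge-K\Delta$ for all $k,\bar k\in\mathcal C(\theta^*)$. The same holds with $k$ and $\bar k$ exchanged.

Let $k^*=k_{\theta^*,\eta^*,1/2,g^*}$, and subtract the constant $\langle\varphi,k^*\rangle$ from $\varphi$. This preserves (A.4). Now $\|\varphi\|_2\le K$ and
$$|\langle\varphi,k\rangle|\le K\Delta\quad\text{for all }k\in\mathcal C(\theta^*). \tag{A.5}$$
Applying (A.4) to $k^*$ and its counterpart at $\theta^*+\Delta$ also gives
$$\langle\varphi,\partial_\theta k^*\rangle\ge L^{-\kappa}/K-K\Delta. \tag{A.6}$$

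**Step 2: small nuisance derivatives.** Let $m_d(\eta,g)$ be the mean of $\varphi$ in arm $d$ under $(\theta^*,\eta,g)$. Apply (A.5) with $\pi=1/2$ and $\pi=1/2+b$. For $\|\eta-\eta^*\|\le a$ and $g\in\mathcal G$, this gives
$$|m_0+m_1|\le K\Delta,\qquad|m_d|\le K\Delta/b. \tag{A.7}$$

Along the directions $e$ and $u$, the first four derivatives of $m_d$ are bounded near $\eta^*$, uniformly in $g$. This follows from Assumption 1(ii) and $\|\varphi\|_2\le K$. For $j\le3$, if such a function is bounded by $M$ within distance $s$ of $\eta^*$, a forward difference bounds its $j$th derivative at $\eta^*$ by $K(M/s^j+s)$.

Together with (A.3), this yields the following bounds at $\eta^*$, uniformly in $g$:
$$|\partial_e(m_0+m_1)|\le K\zeta,\qquad
\begin{cases}|\partial_em_1|\le K\zeta&\text{in Case I},\\[2pt] |\partial_u^r(m_0+m_1)|\le K\zeta&\text{in Case II}.\end{cases}\tag{A.8}$$
To see this, take $s=a$ in (A.7). Use $\Delta\le\zeta^2a$ for the first bound, $\Delta\le\zeta^2ab$ in Case I, and $\Delta\le\zeta^2a^r$ in Case II when $\bar r=r$.

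It remains to treat Case II with $\bar r=q<r=3$. For $\|\eta-\eta^*\|\le\zeta$, give weight $(a/\zeta)^q$ to $k_{\theta^*,\eta,1/2,g}$ and the remaining weight to $k^*$. This mixture is in $\mathcal C(\theta^*)$, so (A.5) gives
$$|m_0+m_1|\le K\Delta(\zeta/a)^q\le K\zeta^{2+q}\le K\zeta^4 .$$
Taking $s=\zeta$ completes the proof of (A.8).

**Step 3: reduction to a martingale integral.** By (A.3) and (A.7), $|m_d(\eta^*,g)|\le K\zeta^2$. Lemma B2(a) provides $\tilde\varphi$ with $\|\varphi-\tilde\varphi\|_1\le K\zeta^2$. Its mean in arm $d$ is $\int h_dV_dG\,dt$, where $\|h_d\|_2\le K$.

The relevant derivatives of the densities are bounded functions. So (A.8) also holds for $\tilde\varphi$, and (A.6) becomes
$$\int_0^1J\,h_1\,dt\ge L^{-\kappa}/K-K\zeta,\qquad J=\tfrac12G^*\,\partial_\theta\lambda_1^* . \tag{A.9}$$

Write $h=(h_0,h_1)$ and $v=(\partial_e\lambda_0^*,\partial_e\lambda_1^*)$. Let $\bar v=(0,\partial_e\lambda_1^*)$ in Case I, and $\bar v=(\partial_u^rV_0,\partial_u^rV_1)$ at $\eta^*$ in Case II. Then (A.8) bounds $\int G\,(h\cdot v)\,dt$ and $\int G\,(h\cdot\bar v)\,dt$ by $K\zeta$ in absolute value. By Lemma B2(b), for every $\chi\in C^1[0,1]$,
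$$\left|\int\chi\,(h\cdot v)\,dt\right|+\left|\int\chi\,(h\cdot\bar v)\,dt\right|\le K\zeta\|\chi\|_{C^1}. \tag{A.10}$$

**Step 4: contradiction.** In both cases $v_0\bar v_1-v_1\bar v_0=W$. Therefore
$$Wh_1=v_0\,(h\cdot\bar v)-\bar v_0\,(h\cdot v).$$
The functions $v_0$ and $\bar v_0$ are analytic, so (A.10) gives $|\int\chi Wh_1\,dt|\le K\zeta\|\chi\|_{C^1}$.

For $0<s\le1$, take $\chi=JW/(W^2+s^2)$. Then $\|\chi\|_{C^1}\le Ks^{-2}$, and
$$\|J-\chi W\|_2=\left\|\frac{Js^2}{W^2+s^2}\right\|_2\le Ks^\gamma\big\||W|^{-\gamma}\big\|_2\le Ks^\gamma .$$
With $s=\zeta^{1/3}$ we obtain
$$\left|\int Jh_1\,dt\right|\le K(\zeta s^{-2}+s^\gamma)\le K\zeta^{\gamma/3}.$$
Comparison with (A.9) gives $L^{-\gamma/13}\le KL^{-\gamma/12}$. This is false for large $L$. ∎

### A4 Proof of Theorem 3

**(b) implies (a).** In an additive model, $\psi$ is a translation and $\rho$ does not depend on $\eta$. So (H3) holds.

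In a two-class model, $\lambda_d=f_d/S_d$ is a ratio of affine functions of $\omega$. Its derivative in $\omega$ is $Q_d/S_d^2$, where $Q_d$ does not depend on $\omega$ and is nonzero at regular points. Thus $\psi$ is a ratio of affine functions, and $\psi'(\lambda_0)(S_1/S_0)^2=Q_1/Q_0$. Again (H3) holds.

**(a) implies (b).** Fix $\theta$. By Lemma 1(b), $B=0$. At a regular working value $\eta^*$, this says that
$$f_1-\lambda_1^*S_1=\frac{S_1^*\,\partial_e\lambda_1^*}{S_0^*\,\partial_e\lambda_0^*}\,(f_0-\lambda_0^*S_0)\quad\text{for all }\eta .$$
Use this identity at $\eta^*\in\mathcal U\cap\mathbb B_0$ and at $\eta^*+se$, for a small $s\ne0$. On some time interval $\mathcal I$, both points are regular and their treated hazards differ. Solving the two equations gives
$$S_1=M_{11}S_0+M_{12}f_0,\qquad f_1=M_{21}S_0+M_{22}f_0\quad\text{on }\mathcal I. \tag{A.11}$$
The coefficients are analytic in $t$ and do not depend on $\eta$.

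Let $\mathcal S$ be the linear span of the control survival curves with $\eta\in\mathcal U\cap\mathbb B_0$. By Assumption 1(iii), $\dim\mathcal S\ge2$.

Suppose first that $\dim\mathcal S\ge3$. If $M_{12}$ were nonzero on a subinterval, we could differentiate the first identity in (A.11) and substitute the second. Every element of $\mathcal S$ would then solve the same second-order linear differential equation there. By analyticity this would force $\dim\mathcal S\le2$.

Hence $M_{12}=0$, and $S_1/S_0$ does not depend on $\eta$ on $\mathcal I$. Analyticity in $t$ and density of $\mathbb B_0$ extend this to all $t$ and $\eta$. The argument applies to each $\theta$, so the model is additive.

Suppose instead that $\dim\mathcal S=2$, and choose $\eta',\eta''\in\mathcal U\cap\mathbb B_0$ whose curves span it. Since $\mathcal S$ is closed, it contains all control curves. All of them equal one at $t=0$, so (4) holds for $d=0$ with a continuous $\omega$. By (A.11), it holds for $d=1$ on $\mathcal I$. Analyticity and density extend it to all $t$ and $\eta$.

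**(a) is equivalent to (c).** If $r=\infty$, equation (3) shows that the score (2) with $\pi^*=1/2$ is doubly robust. It is nonzero by Assumption 1(iii).

If $r<\infty$, let $\varphi$ be a doubly robust score at the point given by Lemma 1(a). Then $m_d(\eta^*,g)=0$ and $m_0+m_1\equiv0$. Lemma B2(a) gives $\varphi=\tilde\varphi$, and (A.10) holds for the Case II vectors with right-hand side zero. Thus $h\cdot v=h\cdot\bar v=0$ almost everywhere. Since $W\ne0$ almost everywhere, $h=0$ and $\varphi=0$.

**(a), (d) and (e) are equivalent.** Theorem 1 gives (d) from (a). Taking $a_n=n^{-1/8}$ and $b_n=n^{-3/8}$ gives (e) from (d). Finally, if $r<\infty$, the sequences in (e) satisfy $\sqrt n\,a_n^{\bar r}\ge\sqrt n\,a_n^3\to\infty$. Corollary 1 then rules out (e). ∎

### A5 Proof of Theorem 4

Additive models have infinite order, so it suffices to show that (H2) implies additivity.

Fix $\theta$ and $\eta\in\mathcal U\cap\mathbb B_0$. At regular times, let $m=\partial_e\log\rho/\partial_e\lambda_0$. For $u\in\mathbb B_0$ put $y=\partial_u\lambda_0$. By (A.2), $\partial_u\log\rho=my$.

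Differentiate this identity in $t$. Since $\partial_t\log\rho=\lambda_1-\lambda_0$, property (H1) gives
$$(my)'=\left(\frac{\partial_e\lambda_1}{\partial_e\lambda_0}-1\right)y .$$
If $m\ne0$ on an interval, this equation has a one-dimensional solution space there. All the functions $\partial_u\lambda_0$ with $u\in\mathbb B_0$ would then be proportional on $[0,1]$, by analyticity. As $\mathbb B_0$ is dense, this contradicts the rank condition.

Hence $m=0$ at regular times. By density, the differential of $\log\rho$ in $\eta$ vanishes everywhere. Since $\mathcal U$ is convex, $\rho$ does not depend on $\eta$, and neither does $\lambda_1-\lambda_0$. ∎

### A6 Proof of Corollary 2

Use the fitted density $g^*$. Repeat Step 1 of Section A3 with the additional restriction $|g_j-g^*|\le c$. This gives (A.6), and gives (A.5) for the restricted mixtures.

Replacing each $g_j\in\mathcal G$ by $g^*+4c(g_j-g^*)$ turns any element of $\mathcal C(\theta^*)$ into a restricted mixture. The densities are affine in $g_j$. So (A.5) extends to all of $\mathcal C(\theta^*)$ with bound $K\Delta/c$.

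With the new definition of $L$, we have $\Delta/c\le\zeta^2\epsilon$. Steps 2 to 4 therefore apply with $\Delta/c$ in place of $\Delta$ in (A.5) and (A.7). ∎

## B Auxiliary Results

We keep the notation of Section A3.

**Lemma B1.** *Let $|\theta-\theta^*|\le a$ and $k\in\mathcal C(\theta)$. Let $Q$ be the law under which $(X,\delta,D)$ has density $k$ and is independent of $Z$, whose first coordinate is uniform on $[0,1)$ and whose other coordinates are zero. Then $Q^n$ is a limit in total variation of mixtures of laws $P^n$, where each $P\in\mathcal P(a,b)$ has effect $\theta$.*

*Proof.* Identify $Z$ with its first coordinate. Partition $[0,1)$ into intervals $I_j$ of lengths $\omega_j$, the mixture weights of $k$. Draw independent uniform variables $\xi_0,\dots,\xi_{M-1}$. Assign $(\eta_j,\pi_j,g_j)$ to $z$ when the fractional part of $Mz+\xi_{\lfloor Mz\rfloor}$ lies in $I_j$.

For every draw, label $j$ occupies a set of measure exactly $\omega_j$. The resulting law therefore belongs to $\mathcal P(a,b)$.

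With probability at least $1-n^2/M$, the integers $\lfloor MZ_i\rfloor$ are distinct. Given any such values of $Z_1,\dots,Z_n$, the labels are independent with probabilities $\omega_j$. The mixture is thus within $n^2/M$ of $Q^n$ in total variation. Let $M\to\infty$. ∎

**Lemma B2.**

(a) *Suppose $\|\varphi\|_2\le K$ and $|m_d(\eta^*,g)|\le\xi$ for both arms and all $g\in\mathcal G$. Then there are $h_0,h_1$ with $\|h_d\|_2\le K$ such that*
$$\tilde\varphi=\int_0^1\frac{h_D}{S_D^*}\,\{dN-Y\lambda_D^*\,dt\}$$
*satisfies $\|\varphi-\tilde\varphi\|_1\le K\xi$. Under any $(\theta,\eta,g)$, its mean in arm $d$ is $\int h_d\,(S_d/S_d^*)(\lambda_d-\lambda_d^*)\,G\,dt$.*

(b) *If $F$ is integrable and $|\int FG\,dt|\le\xi$ for all $g\in\mathcal G$, then $|\int F\chi\,dt|\le K\xi\|\chi\|_{C^1}$ for all $\chi\in C^1[0,1]$.*

*Proof.* For a function $y$ with $|y|\le1$, let $\bar y=\frac12\int y\,d\nu$ and $g=g^*+(y-\bar y)/8$. Then $g\in\mathcal G$ and
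$$y=8(g-g^*)+2\bar y\,g^* . \tag{B.1}$$
So a linear functional bounded by $\xi$ on $\mathcal G$ is bounded by $18\xi$ on all such $y$.

For (b), write $\chi(t)=\int_{[t,1]}y\,d\nu$, with $y=-\chi'$ on $[0,1)$ and $y(1)=\chi(1)$. Then apply (B.1) after rescaling.

For (a), fix an arm $d$ and write $\varphi=\delta\alpha(X)+(1-\delta)\beta(X)$ in that arm. Put $A(t)=\int_0^t\alpha f_d^*$. By Fubini's theorem,
$$m_d(\eta^*,g)=\int(A+\beta S_d^*)\,g\,d\nu .$$
Taking $y=\operatorname{sign}(A+\beta S_d^*)$ in (B.1) gives $\int|A+\beta S_d^*|\,d\nu\le18\xi$.

Define $\tilde\varphi$ by replacing $\beta$ with $\tilde\beta=-A/S_d^*$. This changes $\varphi$ by at most $K\xi$ in $L_1$. With $H=\alpha-\tilde\beta$, we have $\tilde\beta(0)=0$ and $\tilde\beta'=-H\lambda_d^*$ almost everywhere. Hence, in arm $d$,
$$\tilde\varphi=\delta H(X)-\int_0^XH\lambda_d^*\,dt .$$
This is the stated representation with $h_d=HS_d^*$, and $\|h_d\|_2\le K$. The formula for the mean follows because, in arm $d$, $E\,Y(t)=S_d(t)G(t)$ and $E\,dN(t)=\lambda_d(t)S_d(t)G(t)\,dt$. ∎
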